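\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\underline{v}}

\title{Can joint liability stop cheating when fines are lenient? A theory for finitely repeated contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Bayer show that shifting part of a fine from a contestant to her manager can reduce cheating if the fine is harsh and can backfire if it is lenient. We let the same teams meet finitely many times, and let a regulator commit to dividing the fine according to the public record of convictions. The fine $f$ and the detection probability $p$ never change, and teammates cannot make side payments. In their contest, for every positive expected fine but one, some rule has a unique subgame-perfect equilibrium, and in it nobody cheats before a final phase whose length does not grow with the horizon. The exception is exactly their critical fine. For small expected fines the shortest final phase is of order $1/(p^2f)$. We also solve the problem for any number of teams, any team sizes and unequal influence within teams. Without discounting, and under a regularity condition that all sufficiently small fines satisfy, the lowest long-run cheating rate that can be guaranteed is the value of an explicit linear program. At the parameters of Wu and Bayer's low-fine treatments, a simple rule has an equilibrium cheating rate of 5 percent, against 50 percent under individual liability.
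\end{abstract}

\newpage
\section{Introduction}

Large prizes tempt competitors to break the rules, and the decision to do so is seldom taken by one person. Athletes act together with coaches and doctors, and engineers with executives. A regulator who catches a team must therefore decide who pays. Often this is the only choice she has. Audits are limited by her budget and sanctions by law, so that the expected fine may fall well short of what the team gains.

\citet{WB} ask whether the division of a given fine can reduce cheating. In their contest, two teams each consist of a contestant and a manager. They find a critical expected fine. Above it, moving liability to the manager can help. In a range below it, doing so never helps and can do harm. Their theory thus recommends joint liability only where sanctions are already severe.

In sport and in business the same rivals meet again and again, and regulators keep records. This paper asks what joint liability can achieve when the division of the fine may depend on past convictions. The regulator receives no other instrument. She cannot raise fines for repeat offenders, target audits or pay rewards, and she never learns who in a team wanted to cheat. The horizon is finite, and we judge a rule by its worst equilibrium. Repetition alone then achieves nothing: with a small fine and a fixed division, everybody cheats in every round.

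We find that the severity of the fine ceases to decide whether cheating can be stopped. In the contest of Wu and Bayer, \emph{any} positive expected fine other than the critical one supports a rule with a unique equilibrium, in which there is no cheating outside a bounded number of final rounds (Theorem \ref{th:two}). This holds even if every player would gain from cheating while paying the entire fine with certainty. At the critical fine itself, every rule has an equilibrium in which teams cheat half of the time.

The argument has three steps. Fines paid in the last rounds let the regulator move money between teammates. These payments let her change how often a team cheats in earlier rounds. Since cheating hurts rivals, she can thereby move payoffs between \emph{teams}, which is enough to deter all members of a team at once. The agency problem and the competition together supply a sanction that the law does not provide.

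Our main theorem describes the reach of this argument in general (Theorem \ref{th:main}). It allows any number of teams, unequal influence and asymmetric payoffs. It requires that cheating benefits the team and never benefits a rival, that players do not discount, and that the fine satisfies a regularity condition. Each team has a payoff floor, which is what it obtains when a single member defends its interests against everybody else. The lowest long-run cheating rate that the regulator can guarantee is exactly the lowest rate compatible with these floors.

A small fine does have a cost, which is time. In the two-team contest with a small expected fine, the shortest possible final phase is of order $1/(p^2f)$, where $p$ is the detection probability and $f$ the fine (Theorem \ref{th:length}). For moderate fines it can be very short. At the low-fine parameters of Wu and Bayer's experiment, two rounds suffice.

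\section{Literature Review}

Following \citet{Becker}, work on cheating in contests has studied how audits, penalties and prizes deter it \citep{Berentsen,Curry,Gilpatric,Ryvkin}. A second literature studies who within an organization should be liable. The division is irrelevant if the parties can undo it by contract, and matters if they cannot \citep{Kornhauser,Sykes,Crocker}. The most closely related paper is \citet{WB}, which joins the two questions. We keep its assumption that teammates cannot contract around the division.

The use of compliance records goes back at least to \citet{Greenberg} and \citet{Harrington}, whose regulators gain leverage by moving offenders into groups that face stricter enforcement. \citet{BayerCowell} exploit competition by letting a firm's audit probability depend on its rivals' reports. In our model, every act of cheating meets the same detection probability and the same total fine.

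\citet{BK} show that several equilibria of a one-shot game can support cooperation in its finite repetition, and \citet{HR} treat finite repetition under imperfect public monitoring. Cooperation can also be restored by small departures from optimization \citep{Conlon} or by refundable deposits \citep{Salizzoni}. Our regulator holds no deposits, and she needs clean play to be the only equilibrium outcome. The use of small sanctions to obtain uniqueness through iterated dominance recalls \citet{AM}, whose designer controls the outcome itself.

Our proofs borrow established tools. We describe incentives by promised payoffs \citep{APS} and enforce actions one direction at a time \citep{FL,FLM}. We keep promises small by the argument of \citet{Blackwell}, which \citet{Chassang} applied to contracts with limited liability. The need for an outside party to break a team's budget is the insight of \citet{Holmstrom}. What we add is that liability shares alone can make rival teams play this part, together with the exact floors that limit the regulator and the time that she needs.

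Section \ref{sec:model} develops the model and states the general theorem. Section \ref{sec:two} applies it to the two-team contest, and Section \ref{sec:length} studies the length of the final phase. Section \ref{sec:conc} concludes.

\section{Theoretical model}\label{sec:model}

There are $N$ teams. Team $a$ is a finite set $I_a$ of $n_a\ge2$ risk-neutral players, and $I$ is the set of all players. The teams meet for $T$ rounds. Players maximize the sum of their payoffs and cannot make side payments.

At the start of a round, the regulator announces a \emph{split} $\eta=(\eta_i)_{i\in I}$, whose entries are non-negative and sum to one within each team. All players then simultaneously choose intentions $\sigma_i\in\{0,1\}$. Team $a$ cheats ($d_a=1$) with probability $\mu_a=\varphi_a(\sigma_a)$, independently across teams. The function $\varphi_a$ is strictly increasing in each member's intention. It equals zero if no member intends to cheat and one if all do. For brevity, we say that a player \emph{cheats} if $\sigma_i=1$ and \emph{abstains} otherwise.

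Player $i$ earns $u_i(d)$ from the contest, normalized so that $u_i(0,\dots,0)=0$. We assume throughout that $u_i$ is strictly increasing in the decision of his own team and weakly decreasing in that of every rival. Finally, each cheating team is independently convicted with probability $p\in(0,1]$ and fined $f>0$, of which member $i$ pays the share $\eta_i$. Let $y\in\{0,1\}^N$ indicate the convictions, and let $F=pf$.

Writing $u_i(\mu)$ for the expectation of $u_i(d)$, the expected payoff of $i\in I_a$ in a round is
\[
\pi_i(\mu,\eta)=u_i(\mu)-\mu_a\eta_iF.
\]
We also write $\pi(\sigma,\eta)$ when $\mu$ results from $\sigma$. The player's gain from cheating is $g_i(\mu_{-a})=u_i(1,\mu_{-a})-u_i(0,\mu_{-a})$. Its smallest and largest values are $\underline g_i>0$ and $\bar g_i$.

Players observe all past play. The regulator observes only the \emph{record}, which consists of past convictions and the outcomes of any finite public lotteries that she has held. Before the first round she commits to a \emph{rule}, which assigns a split to every record. Equilibrium means subgame-perfect equilibrium, with mixed strategies allowed.

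\begin{defn}
The \emph{cheating rate} of an equilibrium is the expected fraction of the $NT$ team decisions that are decisions to cheat. The \emph{guarantee} $\rho_T$ is the infimum over rules of the supremum of this rate over equilibria. A rule \emph{cleans all but $K$ rounds} if it has a unique equilibrium and, on the equilibrium path, nobody cheats in the first $T-K$ rounds.
\end{defn}

\subsection{Efforts and payoffs in the two-team contest}

By the \emph{two-team contest} we mean the model of \citet{WB}. Each team has a contestant $c$ and a manager $m$, and follows the intention of either with probability $1/2$. After both decisions are observed, the contestants choose efforts at unit cost in a Tullock contest for a prize of one. Cheating multiplies the effectiveness of effort by $\delta>1$. The contestant keeps a fraction $r\in(0,1)$ of her team's share, and the manager receives the rest.

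Equilibrium efforts are $r/4$ if the two decisions agree and $r\delta/(1+\delta)^2$ otherwise \citep[Lemma 1]{WB}. Define
\[
\gamma=\frac{\delta-1}{2(\delta+1)},\quad g_m=(1-r)\gamma,\quad
g_c^0=\frac{r\delta^2}{(1+\delta)^2}-\frac r4,\quad
g_c^1=\frac r4-\frac{r}{(1+\delta)^2}.
\]
Then $(u_c,u_m)$ equals $(g_c^0,g_m)$ for a team that cheats alone, $(-g_c^1,-g_m)$ for its rival, and $(0,0)$ if the decisions agree. Note that $0<g_c^1<g_c^0$ and $g_c^0+g_c^1=2r\gamma$. The critical expected fine of Wu and Bayer is $F=\gamma$.

In all the backward inductions below, continuation payoffs depend only on the record. Efforts do not affect the record, so they are those of the one-shot effort game, whose equilibrium is unique.\footnote{Adding the opponent's effort cost to each contestant's payoff gives a constant-sum game. Equilibria are therefore interchangeable, and the best response to the equilibrium effort is unique.} We can therefore work with $u$.

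\subsection{A player's cheating decision}

Suppose that continuation payoffs depend only on the record. Call the change in a player's expected payoff, continuation included, when his team's decision switches from $0$ to $1$ his \emph{margin}. It does not depend on his teammates' intentions. He strictly prefers to cheat if the margin is positive, and to abstain if it is negative.

\begin{defn}
A \emph{scheme} is a triple $(\eta,\sigma,x)$, with $x:\{0,1\}^N\to\R^I$, such that $\sigma$ alone survives iterated strict dominance in the one-round game with split $\eta$ and additional payoffs $x(y)$.
\end{defn}

We use additional payoffs of the form
\begin{equation}\label{eq:x}
x(y)=\bar x+\sum_a(y_a-p\mu_a)\Delta^a,\qquad \mu_a=\varphi_a(\sigma_a),
\end{equation}
where $\bar x$ and the $\Delta^a$ are vectors. Their mean under $\sigma$ is $\bar x$. If the rivals cheat with probabilities $\mu'_{-a}$, the margin of $i\in I_a$ is
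\begin{equation}\label{eq:margin}
g_i(\mu'_{-a})-\eta_iF+p\Delta^a_i.
\end{equation}
Fix $B$ with $pB>F+\max_i\bar g_i$. We say that $\Delta^a$ \emph{forces} $\sigma_a$ if $(2\sigma_i-1)\Delta^a_i\ge B$ for all $i\in I_a$. These intentions are then strictly dominant. The coordinates of $\Delta^a$ outside $I_a$ enter nobody's margin.

The regulator cannot pay $x(y)$ directly and has to deliver it through later play. Call a rule \emph{solvable} if backward induction, with iterated strict dominance in each round, selects a single intention profile at every record. A solvable rule has a unique equilibrium. Let $E_t\subset\R^I$ be the set of total expected payoffs of solvable rules for $t$ rounds, with $E_0=\{0\}$.

\begin{lem}\label{lem:E}
Each $E_t$ is convex, and $E_s+E_t\subset E_{s+t}$. If $(\eta,\sigma,x)$ is a scheme of the form \eqref{eq:x} and $w+x(y)\in E_t$ for all $y$, then $w+\pi(\sigma,\eta)+\bar x\in E_{t+1}$.
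\end{lem}

\begin{proof}
For convexity, choose between two rules by a public lottery. For the sum, follow one rule by another that ignores the earlier record. For the last claim, announce $\eta$ and continue after $y$ with a solvable rule whose payoff is $w+x(y)$.
\end{proof}

\subsection{What a team can secure}

\begin{defn}
A \emph{team weighting} is a non-zero vector $\lambda\in\R^I_+$ whose support lies within one team. Its \emph{floor} is
\[
\fl(\lambda)=\min_{j:\lambda_j>0}\ \min_{\eta,\,\sigma_{-j}}\ \max_{\sigma_j}\ \lambda\cdot\pi(\sigma,\eta),
\]
where all intentions are pure.
\end{defn}

In this expression one member acts in the weighted interest of his team. Everybody else, including his teammates, acts against it.

\begin{defn}
Let $\rho^*$ be the minimum of $\E[\frac1N\sum_a\varphi_a(\sigma_a)]$ over lotteries on pairs $(\sigma,\eta)$, subject to
\begin{equation}\label{eq:LP}
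\lambda\cdot\E[\pi(\sigma,\eta)]\ge\fl(\lambda)\quad\text{for every team weighting }\lambda.
\end{equation}
\end{defn}

Payoffs are affine in $\eta$, so only splits that make one member of each team fully liable are needed. This is therefore a linear program in finitely many variables with a compact feasible set. The next proof also shows that this set is not empty.

\begin{prop}\label{prop:floor}
For every $T$, we have $\rho_T\ge\rho^*$.
\end{prop}

\begin{proof}
Fix a rule. Working backwards, choose at every record a Nash equilibrium of the one-round game with the continuation payoffs already determined. This gives an equilibrium that depends only on the record. Fix a weighting $\lambda$ of team $a$. We show by induction that the continuation payoff $V$ with $t$ rounds left satisfies $\lambda\cdot V\ge t\,\fl(\lambda)$. This is trivial for $t=0$.

Let $\eta$ be the current split. Let $W(s)$ be the vector of payoffs from this round on if team $a$ cheats now with probability $s$ and all other play follows the equilibrium. Then $W$ is affine, and $V=W(\mu_a)$ for the equilibrium probability $\mu_a$. Since rivals' cheating never helps, the induction hypothesis gives
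\begin{equation}\label{eq:W}
\lambda\cdot W(s)\ge\lambda\cdot\pi\big((s,1_{-a}),\eta\big)+(t-1)\fl(\lambda)\quad\text{for all }s\in[0,1].
\end{equation}

Suppose that $\lambda\cdot W$ is strictly increasing. Then some $j$ with $\lambda_j>0$ has a positive margin and cheats. Hence $\mu_a\ge\alpha$, where $\alpha$ is the value of $\varphi_a$ when $j$ alone cheats, and so $\lambda\cdot V\ge\max_{s\in\{0,\alpha\}}\lambda\cdot W(s)$. Now $0$ and $\alpha$ are the probabilities between which $j$ chooses when his teammates abstain. By \eqref{eq:W} and the definition of the floor, $\lambda\cdot V\ge t\,\fl(\lambda)$. If $\lambda\cdot W$ is constant, the same bound holds with any $j$ in the support of $\lambda$.

Suppose that $\lambda\cdot W$ is strictly decreasing. Then some $j$ with $\lambda_j>0$ abstains. Hence $\mu_a\le\omega$, where $\omega$ is the value of $\varphi_a$ when all but $j$ cheat, and $\lambda\cdot V\ge\max_{s\in\{\omega,1\}}\lambda\cdot W(s)$. These are the choices of $j$ when his teammates cheat, so the claim follows again.

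The pair $(\sigma,\eta)$ played in a uniformly drawn round is thus a lottery that satisfies \eqref{eq:LP}. Its objective value is the cheating rate of the equilibrium.
\end{proof}

\subsection{What the regulator can deliver}

Fix a profile $\sigma^\circ$ in which exactly one member of each team cheats, and let $\mu^\circ\in(0,1)^N$ be the resulting probabilities. Let $J$ be the $N\times N$ matrix with entries
\[
J_{ba}=\frac{\partial}{\partial\mu_a}\sum_{i\in I_b}u_i(\mu^\circ).
\]

\begin{defn}
The expected fine $F>0$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] in each team $a$, either $F<\sum_{i\in I_a}\underline g_i$ or $F>\min_{i\in I_a}\bar g_i$; and
\item[(R2)] $F$ is neither a diagonal entry nor an eigenvalue of $J$.
\end{enumerate}
\end{defn}

Condition (R1) covers all fines below $\min_a\sum_{i\in I_a}\underline g_i$, and (R2) excludes at most $2N$ values. In particular, all sufficiently small fines are regular. We write $|\cdot|$ for the Euclidean norm.

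\begin{prop}\label{prop:settle}
If $F$ is regular, there are an integer $L$ and $w\in\R^I$ such that $w+z\in E_L$ for all $z\in\R^I$ with $|z|\le1$.
\end{prop}

\begin{proof}
Let $\mathcal D=\bigcup_t(E_t-E_t)$. By Lemma \ref{lem:E}, this set is closed under sums, changes of sign and multiplication by numbers in $[0,1]$. It is therefore a linear subspace. Moreover, every bounded subset of $\mathcal D$ has a translate in some $E_L$. To see this, enclose the subset in a parallelepiped whose edges form a basis of $\mathcal D$. Each edge has a translate in some $E_t$ by convexity, and we can add these segments. It remains to show that $\mathcal D=\R^I$.

\emph{Payments within teams.} Let $Z$ be the space of vectors that sum to zero within each team. By (R1), there is a split with positive entries such that $\eta_iF\notin[\underline g_i,\bar g_i]$ for all $i$, and $\eta_iF<\underline g_i$ for some member of each team. In the first case of (R1), take shares proportional to $\underline g_i$. In the second, put almost the whole fine on a member with $\bar g_i<F$. At this split and all nearby ones, players have the same strictly dominant intentions, and every team cheats with positive probability. Varying the split shows that $Z\subset\mathcal D$.

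\emph{Payments between teams.} Consider two schemes of the form \eqref{eq:x} with $\bar x=0$ and all $\Delta^b\in Z$. Their additional payoffs form a finite subset of $\mathcal D$, which has a translate in some $E_L$. By Lemma \ref{lem:E}, the difference of their one-round payoffs $\pi$ lies in $\mathcal D$.

Fix any split. For the first scheme, let each $\Delta^b$ equal $(n_b-1)B$ for the member of team $b$ who cheats in $\sigma^\circ$, $-B$ for his teammates, and zero elsewhere. This forces $\sigma^\circ$. For the second, change only $\Delta^a$. For any $\Delta^a\in Z$, the margins \eqref{eq:margin} of team $a$ at $\mu^\circ_{-a}$ sum to $J_{aa}-F\ne0$. Choose $\Delta^a\in Z$ to make them all equal. The rivals' intentions are still dominant, and given these, team $a$ is unanimous. Its cheating probability thus moves from $\mu_a^\circ$ to $0$ or $1$.

Payoffs are affine in $\mu_a$. Hence the team totals of the resulting vector in $\mathcal D$ form a non-zero multiple of column $a$ of $J-F\,\mathrm{Id}$. By (R2), these columns span $\R^N$. Together with $Z\subset\mathcal D$, this gives $\mathcal D=\R^I$.
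\end{proof}

\subsection{The impact of record-dependent liability on cheating}

We can now show that, for regular fines, the floors are the only obstacle to deterrence in the long run.

\begin{theorem}\label{th:main}
Suppose that the expected fine is regular.
\begin{enumerate}
\item The guarantee satisfies $\lim_{T\to\infty}\rho_T=\rho^*$, and the limit is approached by rules with a unique equilibrium. In particular, it is zero if and only if $\fl(\lambda)\le0$ for every team weighting.
\item If $\fl(\lambda)<0$ for every team weighting, then there is a $K$ such that, for every $T>K$, some rule cleans all but $K$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The regulator keeps an account for every player and settles the accounts in the last rounds, using Proposition \ref{prop:settle}. A conviction changes the accounts by enough to determine behavior. The difficulty is that debts could outgrow what a short final phase can collect. When one team's debt dominates, the regulator therefore collects early. She induces play that holds the team to its floor, for example by making its rivals cheat while its own members disagree.

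The condition of part 2 holds whenever cheating by everybody cancels out.

\begin{cor}\label{cor:contest}
Suppose that $F$ is regular and $u_i(1,\dots,1)\le0$ for all $i$. Then there is a $K$ such that, for every $T>K$, some rule cleans all but $K$ rounds.
\end{cor}

\begin{proof}
Let all rivals cheat and all teammates of $j$ abstain. Whatever $j$ does, $\mu_a<1$, so that $\pi_i\le u_i(\mu_a,1_{-a})<u_i(1,\dots,1)\le0$ for all $i\in I_a$. Hence all floors are negative.
\end{proof}

The next case shows how much competition is needed.

\begin{cor}\label{cor:linear}
Let $N\ge2$ teams have $n$ members each, and let each team follow a uniformly drawn member. Let $u_i(d)=(Gd_a-H\bar d_{-a})/n$, where $\bar d_{-a}$ is the rivals' average decision and $H\ge0$. Suppose that the net gain $S=G-F$ is positive and differs from $H$. Then
\[
\lim_{T\to\infty}\rho_T=\begin{cases}\dfrac{S/n-H}{S-H}&\text{if }H<S/n,\\[8pt]0&\text{if }H\ge S/n.\end{cases}
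\]
\end{cor}

\begin{proof}
Condition (R1) holds since $F<G$. The matrix $J-F\,\mathrm{Id}$ has diagonal entries $S$ and eigenvalues $S-H$ and $S+H/(N-1)$, so (R2) holds. Let the weights $\lambda$ sum to one. Equal shares, abstaining teammates and cheating rivals show that $\fl(\lambda)\le(S/n-H)/n$. For equal weights this is an equality, because the split does not matter and $j$ can ensure $\mu_a\ge1/n$.

Averaging the equal-weight constraints over teams shows that a feasible rate $\rho$ satisfies $\rho(S-H)\ge S/n-H$. Conversely, let $\rho\in[0,1]$ satisfy this inequality. With equal shares, let everybody cheat with probability $\rho$ and nobody otherwise. Each player then receives $\rho(S-H)/n$, so \eqref{eq:LP} holds. The smallest such $\rho$ is the stated one.
\end{proof}

If $F<G/n$, every fixed split gives a cheating rate of one in this setting. Without competition ($H=0$), the record lowers the long-run rate to $1/n$ and no further. The rate falls to zero once the harm to rivals reaches a fraction $1/n$ of the team's net gain.

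\section{Results for the two-team contest}\label{sec:two}

\subsection{The role of the critical fine}

\begin{theorem}\label{th:two}
Consider the two-team contest with any $\delta>1$, $r\in(0,1)$, $p\in(0,1]$ and $f>0$.
\begin{enumerate}
\item If $pf\ne\gamma$, then there is a $K$ such that, for every $T>K$, some rule cleans all but $K$ rounds.
\item If $pf=\gamma$, then every rule has an equilibrium in which each team cheats with probability $1/2$ in every round.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (R1) always holds, as either $F<g_m+g_c^1$ or $F>g_m$. We have $\mu^\circ=(1/2,1/2)$ and
\[
J=\begin{pmatrix}\gamma&-\gamma\\-\gamma&\gamma\end{pmatrix}.
\]
Thus $F$ is regular unless $F\in\{\gamma,2\gamma\}$, and for regular $F$ Corollary \ref{cor:contest} applies. If $F=2\gamma$, then $F>g_m+g_c^0$, and a fixed split makes abstention strictly dominant for everybody. This proves part 1.

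For part 2, work backwards. Suppose that later play depends only on the record and that both teams always cheat with probability $1/2$. A team's total continuation payoff is then the same at all records. If its rival cheats with probability $1/2$ now, the margins of its two members sum to $\gamma-F=0$. Hence one member is willing to cheat and the other to abstain. Choosing these intentions in both teams gives an equilibrium of the current round.
\end{proof}

The critical fine no longer separates fines that work from fines that fail. It is the one point at which a divided team, facing a divided rival, has nothing to gain or lose in total. Payments between its members then cannot give both a strict reason to agree. Part 2 also shows that (R2) cannot be dropped from Theorem \ref{th:main}.

\subsection{A rule for the low-fine treatments}

The low-fine treatments of \citet{WB} have a prize of $90$, $\delta=2$, $r=2/3$, $p=1/4$, $f=55$ and $T=20$. Their predicted cheating rates are 50 percent under individual liability and 75 percent when the contestant pays two thirds. In these units $F=13.75$, $g_m=5$, $g_c^0=35/3$ and $g_c^1=25/3$. Table \ref{tab} shows two regimes.

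\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline\hline
Regime & Contestant's share & Cheating probability & $\pi_c$ & $\pi_m$\\
\hline
Individual, each team & $1$ & $1/2$ & $-145/24$ & $0$\\
Sanction, offender & $5/8$ & $0$ & $-25/3$ & $-5$\\
Sanction, rival & $2/3$ & $1$ & $5/2$ & $5/12$\\
\hline\hline
\end{tabular}
\caption{Behavior and Payoffs per Round in Two Regimes}\label{tab}
\end{table}

In the individual regime, it is dominant for managers to cheat and for contestants to abstain. In the sanction regime, the offender's manager abstains because $3F/8>5$, and the rival's manager cheats because $F/3<5$. The rival's contestant then gains at least $10>2F/3$ and cheats. The offender's contestant then gains $25/3<5F/8$ and abstains.

Consider the following rule. In rounds 1 to 18, as long as nobody has been convicted, contestants bear 77 percent of the fine. The first of these rounds with a conviction fixes the regime for the rest of the game. This is the sanction regime if one team is convicted, and the individual regime if both are. If there is no conviction, the individual regime applies in rounds 19 and 20.

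Work backwards from round 18, noting that at least two further rounds always remain. If the rival is not convicted, a conviction costs the contestant at least $2(25/3-145/24)=55/12$ in continuation payoff, and the manager at least $10$. If the rival is convicted, which has probability at most $1/4$, these losses are at least $205/12$ and $5/6$. The two margins are therefore at most
\[
\frac{35}{3}-0.77F-\frac14\cdot\frac{55}{12}<0
\qquad\text{and}\qquad
5-0.23F-\frac14\Big(\frac34\cdot10+\frac14\cdot\frac56\Big)<0.
\]
The rule cleans all but two rounds, and its cheating rate is 5 percent.

\section{How Long Must the Final Phase Be?}\label{sec:length}

The rules behind Theorem \ref{th:main} use lotteries and exact knowledge of payoffs. For small fines in the two-team contest, a simpler rule attains the best possible order of $K$ and tolerates discounting.

\begin{theorem}\label{th:length}
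In the two-team contest, let $g=\min\{g_m,g_c^1\}$ and suppose that $pf\le g/2$.
\begin{enumerate}
\item Under every rule and in every equilibrium, all four players cheat in each of the last $\min\{T,\lceil g/(2p^2f)\rceil\}$ rounds.
\item There is a $K\le106/(gp^2f)$ such that, for every $T>K$, a rule without lotteries cleans all but $K$ rounds. The rule depends on $\delta$ and $r$ only through $g$. It also works if players have a common discount factor $\beta\le1$ with $\beta^K\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:length}.
\end{proof}

The rule shares the fine equally until a team is convicted, and then puts that team on probation. A further conviction during probation shifts later fines to the manager. He therefore abstains, while the rival team cheats freely. Both members of the convicted team lose from this, and the prospect deters the first offence.

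In the one-shot contest only the product $pf$ matters. Here the detection probability enters twice. It determines how much money the regulator can move in a round, and also how likely an offence is to make her move it. The unavoidable final phase is thus more sensitive to the certainty of punishment than to its severity.

\section{Conclusion}\label{sec:conc}

A regulator who controls only the division of a fine has considerable power when teams meet repeatedly. For regular fines, she can approach the lowest cheating rate that leaves every team its floor. If cheating by all teams benefits nobody, she can confine cheating to a bounded number of final rounds.

These conclusions rest on commitment, a known finite horizon, backward induction and the absence of side payments. We make no claim of uniqueness for an infinite horizon. Subjects in the experiment of Wu and Bayer departed markedly from equilibrium, so whether people respond to such rules is an open empirical question. The rule in Section \ref{sec:two} can be tested in their design without changing the prize, the fine or the audits.

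\appendix
\section{Proof of Theorem \ref{th:main}}\label{app:main}

To keep track of cheating, we add a coordinate $0$ to all payoff vectors and set $\pi_0(\sigma,\eta)=\frac1N\sum_a\varphi_a(\sigma_a)$. This coordinate belongs to no team and affects no incentives. Let $v$ be the expectation of $\pi$ under an optimal lottery in \eqref{eq:LP}, so that $v_0=\rho^*$. All schemes below have the form \eqref{eq:x} with
\begin{equation}\label{eq:mean}
\bar x=v-\pi(\sigma,\eta).
\end{equation}

\begin{lem}\label{lem:dir}
For every unit vector $\lambda\in\R\times\R^I$ and every $\varepsilon>0$, there is a scheme satisfying \eqref{eq:mean} with $\lambda\cdot\bar x\le0$ and $\lambda\cdot x(y)<\lambda\cdot\bar x+\varepsilon$ for all $y$. If $\lambda_0=0$ and $-\lambda$ is a team weighting, it can be chosen so that $\lambda\cdot\bar x=\lambda\cdot v+\fl(-\lambda)$.
\end{lem}

\begin{proof}
If $\lambda_0=0$ and $-\lambda$ is a team weighting, choose $j$, $\eta$ and $\sigma$ to attain $\fl(-\lambda)$. Then $\lambda\cdot\bar x=\lambda\cdot v+\fl(-\lambda)\le0$ by \eqref{eq:LP}. Otherwise choose $(\sigma,\eta)$ to maximize $\lambda\cdot\pi$. Since $v$ is an average of values of $\pi$, we again have $\lambda\cdot\bar x\le0$. It remains to enforce $\sigma$ with $\sum_a|\lambda\cdot\Delta^a|<\varepsilon$.

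If $\lambda$ has a non-zero coordinate outside $I_a$, let $\Delta^a$ force $\sigma_a$, and adjust that outside coordinate of $\Delta^a$ so that $\lambda\cdot\Delta^a=0$. This deals with every team, unless the support of $\lambda$ lies within one team $a$. In that case it deals with all rivals of $a$, whose intentions become strictly dominant.

For this remaining team, let $j$ be as above if $\lambda\le0$, and otherwise take any $j$ with $\lambda_j>0$. The slope of $\lambda\cdot\pi$ in $\mu_a$ is
\[
s=\sum_{i\in I_a}\lambda_i\big(g_i(\mu_{-a})-\eta_iF\big).
\]
The intention $\sigma_j$ maximizes $\lambda\cdot\pi$ if $\lambda_j>0$ and minimizes it if $\lambda_j<0$. In both cases $(2\sigma_j-1)s/\lambda_j\ge0$. For $\theta>0$, choose $\Delta^a$ so that the margins \eqref{eq:margin} at $\mu_{-a}$ equal
\[
\theta(2\sigma_i-1)\quad\text{for }i\in I_a\setminus\{j\},\qquad
s/\lambda_j+\theta(2\sigma_j-1)\quad\text{for }j.
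\]
Given the rivals' dominant intentions, each member then strictly prefers $\sigma_i$. Summing the margins with weights $\lambda_i$ gives $p\,\lambda\cdot\Delta^a=\theta\sum_{i\in I_a}\lambda_i(2\sigma_i-1)$. A small $\theta$ completes the proof.
\end{proof}

\paragraph{Account rules.} Take $L$ and $w$ from Proposition \ref{prop:settle} and a positive integer $R$ with $RL\le T$. Start with the vector of accounts $z=0$. In each of the first $T-RL$ rounds, choose a scheme satisfying \eqref{eq:mean} as a function of $z$, announce its split, and then replace $z$ by $z+x(y)$. Suppose that $|z|\le R$ after every sequence of convictions. Let $z_I$ denote the players' coordinates. In the last $RL$ rounds, use a solvable rule with payoff $Rw+z_I$, obtained from $R$ copies of a rule with payoff $w+z_I/R$.

We claim that the resulting rule is solvable, that the profile $\sigma$ of each chosen scheme is played, and that the continuation payoff with $k$ account rounds left is $kv_I+z_I+Rw$. This holds for $k=0$. If it holds for $k-1$, the continuation payoff after the current round is $x_I(y)$ plus a constant. Hence $\sigma$ alone survives iterated strict dominance, and \eqref{eq:mean} gives the formula for $k$.

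\begin{proof}[Proof of part 1]
Fix $\varepsilon\in(0,1/L)$. By Lemma \ref{lem:dir}, every unit vector $\lambda$ has a scheme with $\lambda\cdot x(y)<\varepsilon$ for all $y$. The same scheme works in a neighborhood of $\lambda$, so finitely many schemes cover the unit sphere. Let $C$ bound $|x(y)|$ over this family. At accounts $z\neq0$, choose a scheme of the family that works for $z/|z|$. At $z=0$, choose any of them. For all $y$,
\[
|z+x(y)|^2\le|z|^2+2\varepsilon|z|+C^2\le(|z|+\varepsilon)^2+C^2.
\]
By induction, $|z|\le\varepsilon k+C\sqrt k$ after $k$ rounds. We can therefore take $R=\lceil\varepsilon T+C\sqrt T\rceil$, which satisfies $RL\le T$ for large $T$.

By \eqref{eq:mean}, the expected change of $z_0$ in a round is $\rho^*-\pi_0$. Since $z_0\ge-R$ at the end, the expected sum of $\pi_0$ over the account rounds is at most $T\rho^*+R$. The final rounds add at most $RL$. Thus
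\[
\limsup_{T\to\infty}\rho_T\le\rho^*+\varepsilon(1+L).
\]
As $L$ does not depend on $\varepsilon$, Proposition \ref{prop:floor} gives the limit. Finally, a lottery without cheating gives every player zero. It satisfies \eqref{eq:LP} exactly when no floor is positive.
\end{proof}

\begin{proof}[Proof of part 2]
Now $v=0$, and we drop coordinate $0$. We claim that every unit vector $\lambda\in\R^I$ has a scheme satisfying \eqref{eq:mean}, with $x$ not identically zero, such that
\begin{equation}\label{eq:inward}
\lambda\cdot x(y)<0\quad\text{whenever }x(y)\ne0.
\end{equation}
If $-\lambda$ is a team weighting, apply Lemma \ref{lem:dir} with $\varepsilon=-\fl(-\lambda)>0$. Otherwise, for each team $a$, the vector $\lambda$ has a non-zero coordinate outside $I_a$ or a positive coordinate inside $I_a$. In either case there is a $\Delta^a$ that forces all members to abstain and satisfies $\lambda\cdot\Delta^a<0$. With any split, this gives a scheme with $\sigma=0$ and $x(y)=\sum_ay_a\Delta^a$, which satisfies \eqref{eq:inward}. Call such a scheme clean.

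Condition \eqref{eq:inward} is open in $\lambda$, so again a finite family covers the sphere. Include a clean scheme in it, and let $C$ bound $|x(y)|$ over the family. The minimum over the family of $\max_{y:x(y)\ne0}\lambda\cdot x(y)$ is continuous and negative on the sphere. It is therefore at most $-\kappa$ for some $\kappa>0$.

At $z\ne0$, choose a scheme that attains this minimum for $z/|z|$. At $z=0$, choose the clean scheme. After every $y$, either the accounts do not move or
\[
|z+x(y)|^2\le|z|^2-2\kappa|z|+C^2.
\]
The norm cannot increase when $|z|\ge C^2/(2\kappa)$, and it never increases by more than $C$. We can therefore take $R=\lceil C^2/(2\kappa)+C\rceil$, whatever the horizon. On the equilibrium path nobody cheats in the account rounds, since nobody is convicted and $z$ stays at zero. The rule cleans all but $K=RL$ rounds.
\end{proof}

\section{Proof of Theorem \ref{th:length}}\label{app:length}

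\begin{proof}[Proof of part 1]
Suppose that $k$ rounds follow the current one, and that everybody cheats in them after every history. Each player's continuation payoff then depends only on the record and lies in $[-kF,0]$. His current margin is at least $g-F-pkF$. Since $F\le g/2$, this is positive if $k<g/(2pF)$. The claim follows by induction from $k=0$.
\end{proof}

\begin{proof}[Proof of part 2]
Let
\[
q=\lceil1/p\rceil,\quad \ell=\lceil6/(pF)\rceil,\quad M=\lceil8/g\rceil,\quad K=2M(q+\ell),
\]
and let $P=1-(1-p/2)^q\ge1-e^{-1/2}>1/3$. Since $g<1/4$ and $F<1/8$, we have $M\le8.25/g$ and $q+\ell\le3/p+6/(pF)\le6.375/(pF)$. Hence $K\le106/(gp^2f)$.

\emph{The rule.} All shares equal $1/2$, with the following exception. Suppose that the first conviction of the game occurs in a round $t\le T-K$. The next $K$ rounds are divided into $M$ blocks for team 1, followed by $M$ blocks for team 2. A block has $q$ probation rounds and then $\ell$ settlement rounds. It is \emph{active} if its team was convicted in round $t$. In the settlement rounds of an active block, the manager of that team bears the share $1-P/2$ if the team was convicted during the block's probation rounds, and $(1-P)/2$ otherwise.

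\emph{Behavior within a block.} A team whose conviction would not affect later splits cheats unanimously, because every gain exceeds $F$. After round $t$, and after round $T-K$, this covers every case but one: a team in the probation rounds of an active block that has not yet been convicted in that block. Blocks do not affect each other, so we can treat them separately.

We claim that in this case the contestant cheats and the manager abstains. Suppose that this holds in the $k\le q-1<1/p$ probation rounds that remain. A conviction now would raise the team's cheating probability to one in these rounds, and would make the manager's higher share certain. Both effects favor the contestant, so she cheats.

For the manager, the first effect is worth at most $kg_m/2\le g_m/(2p)$. The second raises the probability of the higher share by $(1-p/2)^k\ge1/2$. The two shares differ by $1/2$, so the discounted cost is at least $\beta^K\ell F/4\ge\ell F/8$. As $g_m<1/2$, his margin is at most
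\[
g_m+\frac{g_m}{2}-\frac{p\ell F}{8}<\frac34-\frac34=0.
\]
This proves the claim.

\emph{The cost of a conviction.} Measure payoffs relative to the path on which everybody cheats at equal shares. In an active block, the team is convicted during probation with probability $P$. The manager's expected share in settlement is thus $P(1-P/2)+(1-P)^2/2=1/2$, and the settlement rounds contribute zero.

The expected number of probation rounds in which the manager abstains is $\sum_{k<q}(1-p/2)^k=2P/p>2/(3p)$. In each of them, both members lose at least $(g-F/2)/2\ge3g/8$. Discounted to round $t$, the $M$ active blocks therefore cost each member at least
\[
\beta^KM\cdot\frac{2}{3p}\cdot\frac{3g}{8}\ge\frac1p.
\]

\emph{Behavior before the first conviction.} Take a round $t\le T-K$ with no earlier conviction. Suppose that, if nobody is convicted now, play is clean in all later rounds up to $T-K$. That continuation has a non-negative value, since each clean round saves every player $F/2$. If the rival is not convicted, a conviction of his own team therefore costs a player at least $1/p$. If the rival is convicted, a conviction of his own team activates its blocks and changes nothing else, so it again costs at least $1/p$. All gains from cheating are below one, so every margin is negative. By backward induction the rule is solvable, and nobody cheats in the first $T-K$ rounds.
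\end{proof}

\end{document}
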